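# Orienting Causal Graphs with Single-Lever Incentives: A Query Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Designing a classifier that rewards real improvement is known to be at least as hard as causal inference. Miller, Milli and Hardt orient the skeleton of a causal graph with one call per edge to an oracle for their Good Incentives problem. Each call frees a single variable and asks whether some classifier can use it to improve one other variable. We ask how many such *single-lever* calls a randomized reduction needs for a known skeleton on $n$ variables, and we determine the worst case up to constant factors.

The answer depends on how far manipulation is assumed to carry. If every variable can be used to improve its children, as originally assumed, it is $\Theta(n^2)$. If this extends to descendants within any fixed distance $\ell\ge2$, it is $\Theta(n^{3/2})$. If it extends to all descendants, it is $\Theta(n^{4/3})$. The upper bounds hold in acyclic models with arbitrary hidden confounding. The lower bounds hold even when the observational distribution is known and the model is Markovian, though not faithful.

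## 1 Introduction

When an incentive scheme cannot work, its failure says something about the system. Suppose an employer knows that punctuality affects the number of tickets an engineer closes, and that code review affects skill. Tickets and code review are directly linked, in an unknown direction. The employer now learns that no reward acting through punctuality can improve skill. If effects carry along causal paths, tickets cannot be a cause of code review. A fact about two variables has oriented an edge that touches neither.

Miller et al. (2019) made the link between incentives and causal structure precise. Their Good Incentives problem asks whether some classifier leads best-responding individuals to improve their true label. To orient an edge $X_i - X_j$, they make $X_j$ the label, let individuals change only $X_i$, and consult an oracle for this problem. Under a manipulability assumption, $|E|$ calls orient the whole skeleton.

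That reduction asks only about adjacent variables, and on a dense skeleton it makes quadratically many calls. The example suggests that the informative calls may lie elsewhere. How many calls of this kind does it take to orient a skeleton?

**Three regimes.** Call a model *$\ell$-manipulable* if each variable can be used to improve each of its descendants at distance at most $\ell$. The original assumption is the case $\ell=1$. For randomized reductions given a skeleton on $n$ variables, we prove the following worst-case bounds.

| Manipulation carries along | Expected single-lever calls |
|---|---|
| edges | $\Theta(n^2)$ |
| paths of length at most $\ell$, for any fixed $\ell\ge 2$ | $\Theta(n^{3/2})$ |
| all directed paths | $\Theta(n^{4/3})$ |

The first row is a classical example in causal form. The other two are, to our knowledge, new. They show that a second step of manipulability lowers the exponent, that no bounded number of further steps lowers it again, and that unrestricted manipulability does.

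**Scope.** We count exact yes-or-no answers to single-lever calls. The lower bounds do not cover richer cost functions. They also use models whose observational distribution does not reveal the orientation, and Section 5.3 explains why this is necessary. Our algorithms are randomized but never err. We do not determine the deterministic complexity in the last two rows.

## 2 Causal background

We work with acyclic structural causal models (Pearl, 2009). Each variable has an equation $X_j:=g_j(\mathbf{PA}_j,U_j)$ and a finite mean. The model is *Markovian* if the noises $U_j$ are independent. Unless we say otherwise, they may be dependent, which allows hidden confounding. The *skeleton* is the causal graph with its directions erased.

We identify variables with vertices, and write $x\preceq y$ if $x=y$ or there is a directed path from $x$ to $y$. The counterfactual $(X_j)_{X_i:=v}$ is the value of $X_j$ when the equation of $X_i$ is replaced by the value $v$ and the noises are kept.

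We use the agent model of Miller et al. (2019). Facing a binary classifier, an individual chooses a change of features that maximizes the classification of the changed features minus the cost of the change. The changed coordinates are then intervened on. The classifier *incentivizes improvement* if this raises the mean label. Given a distribution and a cost, the oracle `GoodIncentives` says whether such a classifier exists. Throughout, responses are measurable and keep each variable in its domain.

## 3 A Framework for Counting Incentive Problems

### 3.1 Single-lever calls

**Definition 3.1** (Single-lever call). For $i\ne j$, the call $(i,j)$ is the following instance of Good Incentives. The label is $X_j$. The features are the other variables $X_{-j}$, together with a copy $\tilde X_i:=X_i$. Changing only the *lever* $X_i$ is free, and every other change costs $2$.

These are the calls of the original reduction, now allowed for any pair. The copy, introduced in the published version (Miller et al., 2020), lets the classifier see the value that was overwritten.

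**Lemma 3.1.** *The call $(i,j)$ returns* `Yes` *if and only if there is a rule $h$ with*
$$\mathbb E\big[(X_j)_{X_i:=h(X_{-j})}\big]>\mathbb E[X_j].\tag{1}$$
*In particular, it returns* `No` *whenever $i\not\preceq j$.*

*Proof.* An action of cost $2$ is worse than doing nothing, so every best response is such a rule. Conversely, given $h$, accept exactly when the new value of $X_i$ equals $h$ evaluated with $\tilde X_i$ in place of $X_i$. Following $h$ is then the unique best response. If $i\not\preceq j$, intervening on $X_i$ leaves $X_j$ unchanged. □

### 3.2 How far does manipulation carry?

**Assumption 3.1** ($\ell$-manipulability). *Whenever $i\ne j$ and some directed path from $i$ to $j$ has at most $\ell$ edges, some rule $h$ satisfies (1).*

Here $\ell\in\{1,2,\dots,\infty\}$. The case $\ell=1$ is Assumption 5.1 of Miller et al. (2019). When $\ell$ is finite, pairs joined only by longer paths may receive either answer.

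**Theorem 3.1.** *Consider randomized reductions that receive the skeleton and observational distribution of an $\ell$-manipulable acyclic model on $n$ variables, make single-lever calls, and always output the causal graph. Let $Q_\ell(n)$ be the least possible worst-case expected number of calls. Then*
$$Q_1(n)=\Theta(n^2),\qquad Q_\ell(n)=\Theta(n^{3/2})\ \text{ for each fixed } 2\le\ell<\infty,\qquad Q_\infty(n)=\Theta(n^{4/3}).$$
*The upper bounds use only the skeleton and the answers. The lower bounds still hold for Markovian models with finite domains, and for reductions that may err with probability $1/3$.*

Section 4 proves the upper bounds and Section 5 the lower bounds. First we check that the strongest assumption holds in the class for which Miller et al. establish the weakest.

**Proposition 3.1.** *A Markovian additive noise model, $X_j:=g_j(\mathbf{PA}_j)+U_j$ on the real line, is $\infty$-manipulable if its distribution is faithful to its graph.*

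*Proof.* Let $A$ be the set of proper ancestors of $j$, and let $i\in A$. The values $X_A$ determine the noises $U_A$, and $U_j$ cancels in a difference. Hence $(X_j)_{X_i:=v}-X_j=\varphi(v,X_A)$ for some function $\varphi$.

Let $U_i'$ be an independent copy of $U_i$ and put $V=g_i(\mathbf{PA}_i)+U_i'$. Then $(X_j)_{X_i:=V}$ has the law of $X_j$, so $\mathbb E\,\varphi(V,X_A)=0$.

Suppose $\varphi(V,X_A)=0$ almost surely. Then $(X_j,\mathbf{PA}_i)$ is almost surely a function of $(U_{-i},U_i')$, which is independent of $U_i$. Thus $X_j$ is independent of $X_i$ given $\mathbf{PA}_i$. A directed path from $i$ to $j$ is open given $\mathbf{PA}_i$, so this contradicts faithfulness.

The positive part of $\varphi(V,X_A)$ therefore has positive mean. By Fubini's theorem, this remains true for some fixed value $u$ of $U_i'$. The rule that moves $X_i$ to $g_i(\mathbf{PA}_i)+u$ exactly when this makes $\varphi$ positive satisfies (1). □

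In general, however, manipulability is not transitive.

**Example 3.1.** Let $X_1$ and $U$ be independent fair bits, $X_2:=X_1+2U$, and $X_3:=\lfloor X_2/2\rfloor$. The calls $(1,2)$ and $(2,3)$ return `Yes`, while $(1,3)$ returns `No`.

## 4 Orienting an edge need not take a call

For every $\ell\geq 1$, a call on an edge reveals its direction. We refer to this as calling the edge *directly*. It gives $Q_1(n)\le\binom n2$. To do better, we work in rounds, each of which orients a constant fraction of the remaining edges in expectation.

### 4.1 Hooks and zigzags

At the start of a round, let $F$ be the set of unoriented edges. Put $m=|F|$ and $d=\lceil m/n\rceil\le n$, and suppose $m\ge24n$.

We first even out the degrees. Split each vertex $v$ into $\lceil\deg_F(v)/d\rceil$ *ports*, and distribute its edges so that each port receives at most $d$. There are at most $n+2m/d\le3n$ ports. The neighbors of any one port belong to distinct vertices. Calls and the relation $\preceq$ apply to ports through their vertices. Arrows between ports denote edges of $F$ in their true, still unknown, direction.

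**Definition 4.1.** A *hook* is a triple of ports $(x,b,a)$ with $x\to b\leftarrow a$ and $x\not\preceq a$. A *zigzag* is a tuple $(x,b,a,y)$ in which $(x,b,a)$ is a hook and $a\to y$. We allow $y=b$.

**Lemma 4.1.** *There are at least $md/192$ hooks and at least $md^2/4608$ zigzags.*

*Proof.* Give each port a tail copy and a head copy, and view $F$ as a bipartite graph from tails to heads. It has at most $6n$ vertices. Put $\delta=m/(12n)$, so that $\delta\ge\max\{2,d/24\}$. Repeatedly delete vertices of degree less than $\delta$. At least $m/2$ edges survive.

Consider a surviving head $b$ of degree $r\ge\delta$. Its neighbors belong to distinct vertices. By acyclicity, each pair of them forms a hook with $b$ in at least one order. This gives at least $r(r-1)/2\ge r\delta/4$ hooks. Summing over $b$ gives at least $m\delta/8$ hooks, and each extends to at least $\delta$ zigzags. □

**Lemma 4.2.** *Suppose that, given the past, each round orients at least $cm$ edges in expectation. Then for every $M>0$, the expected number of rounds that start with $M\le m<2M$ is at most $2/c$.*

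*Proof.* Together these rounds orient fewer than $2M$ edges, and each orients at least $cM$ in conditional expectation. □

We repeatedly use $1-e^{-t}\ge t/2$ for $0\le t\le1$.

### 4.2 Paths of length two

**Proposition 4.1.** *In a $2$-manipulable model, $216\,n^{3/2}$ expected calls suffice.*

*Proof.* While $m\ge24n^{3/2}$, run the following round. Select each port independently with probability $1/d$. For each selected $x$, call $(x,v)$ for every other vertex $v$. Orient an edge as $a\to b$ if some selected $x\ne a$ is adjacent to $b$, the call $(x,b)$ returned `Yes`, and the call $(x,a)$ returned `No`. This is correct, since $b\to a$ would create the path $x\to b\to a$.

An edge $a\to b$ that lies in $w\le d$ hooks $(x,b,a)$ is oriented with probability at least $1-e^{-w/d}\ge w/(2d)$. By Lemma 4.1, the round orients at least $m/384$ edges in expectation. Its expected cost is at most $3n^2/d\le3n^3/m$.

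Apply Lemma 4.2 with $M=24\cdot2^jn^{3/2}$ for $j\ge0$. The rounds cost at most $192\,n^{3/2}$ in total. Call the remaining edges directly. □

### 4.3 Paths of every length

When $\ell=\infty$, the call $(x,y)$ tells us exactly whether $x\preceq y$. It therefore suffices to prove a statement about partial orders, which is also the form needed for recursion.

**Theorem 4.1.** *Let $\preceq$ be an unknown partial order on $n$ vertices, and suppose we are given a graph whose edges all join comparable vertices. A randomized algorithm orients every edge correctly with $O(n^{4/3})$ expected queries of the form "is $x\preceq y$?".*

The algorithm makes one kind of inference. For an edge $\{a,b\}$,
$$x\preceq b,\qquad a\preceq y,\qquad x\not\preceq y\qquad\Longrightarrow\qquad a\to b.\tag{2}$$
Indeed, $b\to a$ would give $x\preceq y$. The employer in the introduction used this rule.

A zigzag with $x\not\preceq y$ thus orients its middle edge, provided its outer edges are known. A zigzag with $x\preceq y$ is useful in a different way: since $x\not\preceq a$, it orients its last edge. We run one sampling scheme for the first kind of zigzag and two for the second.

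**The algorithm.** Fix $J=138$. If $m<2^Jn^{4/3}$, call all remaining edges directly and stop. Otherwise put
$$\lambda=\frac d{n^{1/3}},\qquad k=\lceil\sqrt\lambda\,\rceil,\qquad\tau=\frac{d^{3/2}}{n^{1/2}}.$$
Note that $2\le k\le d\le n$. Two ports are *close* if they have at least $\tau$ common neighbors. This can be checked without any calls. Each port starts at most $d^2$ two-step walks, so it is close to at most $d^2/\tau=\sqrt{nd}$ ports.

Run the following round, with all random choices independent, and repeat.

1. Select each port $x$ with probability $1/d$. For each selected $x$, call $(x,z)$ for every port $z$ that is adjacent or close to $x$.
2. Select each port $x$ with probability $\tau/d^2$. For each selected $x$, call $(x,v)$ for every vertex $v$.
3. Color the vertices uniformly with $k$ colors. Recursively orient the edges of $F$ inside each color class. If all vertices receive the same color, call these edges directly instead.
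4. Call each ordered pair of vertices with probability $\rho=k^2/d^2$.
5. Remove from $F$ every edge oriented in Step 3, or by applying (2) to known relations.

Every orientation made is correct. It remains to bound the progress and the cost.

**Lemma 4.3.** *A round orients at least $2^{-16}m$ edges in expectation.*

*Proof.* Call a zigzag $(x,b,a,y)$ *open* if $x\not\preceq y$. Otherwise call it *heavy* if $x$ and $a$ are close, and *light* if they are not. Charge open and heavy zigzags to the edge $a\to b$, and light ones to the edge $a\to y$. An edge receives at most $d^2$ charges of each kind.

We claim that an edge with $w$ charges of one kind is oriented with probability at least $w/(4d^2)$.

*Heavy charges to $a\to b$.* Each $x$ occurs with at most $d$ choices of $y$, so at least $w/d$ distinct ports $x$ occur. If Step 1 selects one of them, we learn that $x\preceq b$ and $x\not\preceq a$. Rule (2), with $a$ in the role of $y$, orients the edge. This has probability at least $1-e^{-w/d^2}\ge w/(2d^2)$.

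*Light charges to $a\to y$.* Each $x$ occurs with fewer than $\tau$ choices of $b$, because $b$ is a common neighbor of $x$ and $a$. So at least $w/\tau$ distinct ports $x$ occur. If Step 2 selects one of them, we learn that $x\preceq y$ and $x\not\preceq a$, which orients the edge. This again has probability at least $1-e^{-w/d^2}$.

*Open charges to $a\to b$.* The charges give $w$ distinct ordered pairs of vertices $(x,y)$. In each, the vertices $x,y,a,b$ are distinct: an edge joins distinct vertices, $x\not\preceq a$ rules out $x=a$, and $x\not\preceq y$ rules out $y=x$ and $y=b$.

If $a$ and $b$ have the same color, Step 3 orients the edge. So condition on their having two given distinct colors. Say that a pair $(x,y)$ is a *hit* if $x$ has the color of $b$, $y$ has the color of $a$, and Step 4 calls $(x,y)$. In that case Step 3 reveals $x\to b$ and $a\to y$, and Step 4 reveals $x\not\preceq y$. Rule (2) then orients the edge.

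Let $H$ be the number of hits. Then $\mathbb EH=w\rho/k^2=w/d^2=:\alpha\le1$.

Two distinct pairs with the same first or second coordinate are both hits with probability $\rho^2/k^3$. There are at most $2wd$ ordered choices of two such pairs. Any other two pairs are both hits with probability at most $\rho^2/k^4$: either they involve four distinct vertices, or they require one vertex to take two colors. Hence
$$\mathbb EH^2\le\alpha+\frac{2wd\rho^2}{k^3}+\alpha^2=\alpha\Big(1+\frac{2k}d+\alpha\Big)\le4\alpha.$$
By Cauchy–Schwarz, $\mathbb P\{H>0\}\ge(\mathbb EH)^2/\mathbb EH^2\ge\alpha/4$. This proves the claim.

One of the three kinds contains at least a third of all zigzags. Summing the claim over edges for that kind and using Lemma 4.1, the expected number of oriented edges is at least $m/(12\cdot4608)>2^{-16}m$. □

*Proof of Theorem 4.1.* Let $K=2^{J+2}$. We show by induction on $n$ that the expected number of calls is at most $Kn^{4/3}$. Instances with $m<2^Jn^{4/3}$, which include all instances with small $n$, satisfy this bound immediately.

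Consider one round, and put $L=n^{3/2}/\sqrt d=n^{4/3}\lambda^{-1/2}$. Since $d\le n$, we have $L\ge n$. The expected numbers of nonrecursive calls are at most

- $(3n/d)(d+\sqrt{nd})\le6L$ in Step 1;
- $3n\cdot n/\sqrt{nd}=3L$ in Step 2;
- $2^{1-n}n^2/2\le2L$ in the exceptional case of Step 3;
- $n^2k^2/d^2\le4n^{4/3}/\lambda\le4L$ in Step 4.

Each recursive instance has fewer than $n$ vertices. The size $s$ of a color class satisfies $\mathbb Es^2\le(n/k)^2+n/k\le2(n/k)^2$. By induction and Jensen's inequality, the recursion costs at most
$$kK\big(2n^2/k^2\big)^{2/3}\le2Kn^{4/3}\lambda^{-1/6}$$
in expectation. The whole round therefore costs at most $(15+2K)\,n^{4/3}\lambda^{-1/6}$.

If $2^jn^{4/3}\le m<2^{j+1}n^{4/3}$, then $\lambda\ge2^j$. By Lemmas 4.2 and 4.3, the expected number of such rounds is at most $2^{17}$. Including the final direct calls, the total is at most $n^{4/3}$ times
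$$2^J+2^{17}(15+2K)\sum_{j\ge J}2^{-j/6}\ \le\ 2^J+\frac{15+2K}4\ \le\ K.$$
Here we used $\sum_{j\ge138}2^{-j/6}\le10\cdot2^{-23}$. □

The constant is enormous, and most of it comes from the recursion, whose only purpose is to remove a logarithm. If we instead take $k=\lceil\lambda\rceil$ and call monochromatic edges directly, each round costs $O(n^{4/3})$. Stopping at $m<24n^{4/3}$ then gives a nonrecursive $O(n^{4/3}\log n)$ algorithm with a far smaller constant.

## 5 The reach of manipulation fixes the exponent

For the lower bounds we need models that look the same under observation and give nearly the same oracle answers. We first construct models with prescribed answers, and then choose the answers.

### 5.1 Causal models with prescribed answers

**Definition 5.1.** A *profile* of a DAG $D$ is a set $S$ of ordered pairs of distinct vertices with two properties. First, $S$ contains every edge of $D$. Second, for each $(i,j)\in S$ there is a directed path from $i$ to $j$ such that $(v,j)\in S$ for every vertex $v\ne j$ on the path.

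**Lemma 5.1.** *Let $S$ be a profile of a DAG $D$ on $\{1,\dots,s\}$. There is a Markovian model with finite domains on $2s$ variables $X_v,Z_v$ with the following properties.*

1. *Its graph is $D$ on the variables $X_v$, together with the edges $X_v\to Z_v$.*
2. *Its observational distribution depends only on $s$.*
3. *For $i\ne j$, the calls $(X_i,X_j)$ and $(X_i,Z_j)$ return* `Yes` *exactly when $(i,j)\in S$. Calls $(X_j,Z_j)$ return* `Yes`*, and calls with a lever $Z_i$ return* `No`*.*

*In particular, the model is $\ell$-manipulable if $S$ contains all pairs at directed distance at most $\ell$.*

*Proof.* Each $X_v=\sum_{t=1}^s2^{t-1}B_v^t$ consists of $s$ bits. The bits with superscript $t$ form a channel that carries influence toward vertex $t$.

Let $S_t=\{u:(u,t)\in S\}$. If $v\in S_t\cup\{t\}$, the *inputs* of $B_v^t$ are the bits $B_u^t$ for parents $u\in S_t$ of $v$. Otherwise $B_v^t$ has no inputs. Set
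$$B_v^t:=T_v^t(\text{inputs}),\qquad Z_v:=B_v^v,$$
where the $T_v^t$ are independent, uniformly random Boolean tables. The noise of $X_v$ is $(T_v^t)_t$.

For every edge $u\to v$, the bit $B_v^v$ reads $B_u^v$. This gives property 1.

Specifying all the bits fixes exactly one entry in each table. Hence the bits are independent and fair, which gives property 2. Moreover, given the bits, the unused table entries are independent and fair.

Suppose $(i,j)\in S$. The individual can see $B_j^j$, through $Z_j$ when the label is $X_j$ and through $X_j$ when the label is $Z_j$. Let her flip $B_i^j$ if $B_j^j=0$, and do nothing otherwise. Only channel $j$ is affected, so her label cannot decrease. Take a path from $i$ to $j$ as in Definition 5.1. With positive probability, $B_j^j=0$ and, for each $v\ne i$ on the path, every unused entry of $T_v^j$ differs from $B_v^j$. On this event the bits along the path flip one after another, and the label increases. The answer is `Yes`.

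Suppose $i\ne j$ and $(i,j)\notin S$. The bit $B_j^j$ depends only on bits of vertices in $S_j$, so no intervention on $X_i$ changes it. This settles the label $Z_j$.

For the label $X_j$, fix a rule $h$ and a channel $t\ne j$. Condition on all bits other than $B_j^t$, and on the tables of the proper ancestors of $j$. This determines the individual's features, her action, and the inputs to $T_j^t$ before and after the action. It leaves $T_j^t$ uniformly distributed. Thus $B_j^t$ has mean $1/2$ both before and after, and the answer is `No`.

Finally, setting $B_j^j$ to $1$ improves $Z_j$, and $Z_i$ has no descendants. □

### 5.2 Three hard skeletons

**Lemma 5.2.** *Let $M_0$ and $M_e$, for $e\in E_0$, be models with a common skeleton and observational distribution. Suppose the graph of each $M_e$ differs from that of $M_0$. Suppose also that, for each call, at most one $M_e$ answers differently from $M_0$. A reduction that is correct with probability at least $2/3$ on each model makes at least $|E_0|/3$ expected calls on $M_0$. A reduction that never errs makes at least $|E_0|$.*

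*Proof.* Run the reduction on $M_0$ and $M_e$ with the same coins. Both outputs are correct with probability at least $1/3$, or with probability $1$ in the second case. When they are, the runs diverge, so the run on $M_0$ makes a call that distinguishes $M_e$. Sum over $e$. □

*Proof of the lower bounds in Theorem 3.1.* In each case we start from a bipartite graph $(A,B,E_0)$ and a DAG $D_0$ in which $E_0$ is directed from $A$ to $B$. The DAG $D_e$ is obtained by reversing one edge $e=(a,b)\in E_0$.

We give these DAGs profiles containing all pairs at distance at most $\ell$. Call a pair *sensitive to $e$* if it lies in exactly one of the profiles of $D_0$ and $D_e$. We show that every pair is sensitive to at most one edge. Lemmas 5.1 and 5.2 then give the bound $|E_0|/3$. Bertrand's postulate and padding with isolated variables extend it to all large $n$.

*The case $\ell=1$.* Take a balanced complete bipartite graph, and let each profile be the set of edges. Each $D_e$ is acyclic, and only $(a,b)$ and $(b,a)$ are sensitive to $e$. Here $|E_0|=\Omega(n^2)$.

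*The case $\ell=\infty$.* For every prime $q$ there is a $(q+1)$-regular bipartite graph on $2(q^3+q^2+q+1)$ vertices with no cycle shorter than eight (Benson, 1966). Use this graph, so that $|E_0|=\Omega(n^{4/3})$. Each $D_e$ is acyclic. Let its profile, and that of $D_0$, be reachability between distinct vertices.

Reversing $e$ destroys only the path $a\to b$. It creates only paths of the forms
$$b\to a,\qquad a'\to b\to a,\qquad b\to a\to b',\qquad a'\to b\to a\to b',$$
with $a'\in A$ and $b'\in B$. Two vertices are joined by at most one undirected path of length at most three, since two such paths would contain a cycle of length at most six. So a sensitive ordered pair determines its path. The path and the sides of its endpoints determine $e$.

*The case $2\le\ell<\infty$.* Let $(A,B,E_0)$ be the incidence graph of a projective plane of prime order $q$. It has $q^2+q+1$ vertices on each side, is $(q+1)$-regular, and any two vertices have at most one common neighbor.

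Here paths of length three would reveal too much. We hide them by making the relevant answers `Yes` regardless of $e$. For each $a\in A$ and $b\in B$, add private chains
$$a\to a_1\to\dots\to a_\ell,\qquad b_\ell\to\dots\to b_1\to b.$$
Call their vertex sets $C_a$ and $C_b$, including $a$ and $b$ themselves. Add the edge $a_\ell\to b_\ell$ exactly when $(a,b)\notin E_0$. This defines $D_0$, and $|E_0|=\Omega((n/\ell)^{3/2})$. For $e=(a,b)\in E_0$, the only path from $a$ to $b$ in $D_0$ is $e$ itself. Hence $D_e$ is acyclic.

Let $\Lambda$ be the set of pairs $(u,v)$ with $v\in B$ and $u\neq v$ such that $u$ reaches $v$ without using $E_0$. The profile of each DAG consists of $\Lambda$ and all pairs at distance between $1$ and $\ell$. Both parts satisfy the path condition of Definition 5.1. Every pair in $A\times B$ belongs to the profile of $D_0$, through $E_0$ or through $\Lambda$. Reversing $e$ removes only the pair $(a,b)$.

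Any pair $(u,v)$ that is added must be joined by a path of length at most $\ell$ through $b\to a$. Such a path is too short to leave either chain at its far end. So $u$ lies in $C_b$ or is another neighbor of $b$ in $A$. Likewise, $v$ lies in $C_a$ or is another neighbor of $a$ in $B$. There are four disjoint cases.

- If $u\in C_b$ and $v\in C_a$, the pair identifies $a$ and $b$.
- If $u\in A$ and $v\in C_a$, the pair identifies $a$, and $b$ is the unique common neighbor of $u$ and $a$.
- If $u\in C_b$ and $v\in B$, the pair identifies $b$, and $a$ is the unique common neighbor of $b$ and $v$.
- If $u\in A$ and $v\in B$, the pair was already in the profile, so it is not added.

Thus every sensitive pair determines $e$. Together with Section 4, this proves Theorem 3.1. □

The last construction explains the gap between finite and infinite $\ell$. A `Yes` that arrives along a long path cannot be chained with a further edge, so rule (2) is no longer available for it.

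### 5.3 The role of the observational distribution

The models of Lemma 5.1 are not faithful, and in the Markovian setting this cannot be avoided. A faithful Markovian distribution determines its Markov equivalence class. The edges that the class leaves undirected form a chordal graph (Andersson et al., 1997). Insert its vertices in an order in which the earlier neighbors of each vertex form a clique, and place each vertex in its clique by binary search. This standard argument needs only $O(n\log n)$ direct calls, but it relies on exact conditional independence information.

With hidden confounding, the $n^{4/3}$ bound already holds for linear Gaussian models whose distribution has no conditional independences at all.

**Example 5.1.** Fix a covariance matrix $\Sigma\succ0$ with no vanishing partial correlation, and let $X\sim N(0,\Sigma)$. For any DAG $D$, define $U_j=X_j-\sum_{i\to j}X_i$. The equations $X_j:=\sum_{i\to j}X_i+U_j$ have graph $D$ and observational distribution $N(0,\Sigma)$. Raising $X_i$ by one raises $X_j$ by the number of directed paths from $i$ to $j$, so the model is $\infty$-manipulable. On the girth-eight skeleton, Lemma 5.2 shows that a reduction that never errs needs $|E|$ calls in the worst case. There the original reduction is exactly optimal.

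## 6 Related Work

The oracle, the single-lever calls and the case $\ell=1$ of the assumption come from Miller et al. (2019, 2020), who prove the bound $|E|$. Yan et al. (2023) recover causal graphs by deploying incentives and observing the induced distributions. Eberhardt et al. (2005) count experiments in which every variable is measured. In our setting each call returns one bit about one pair.

When $\ell=\infty$, a call is a *path query*. Without the skeleton, reconstructing a DAG requires $\Omega(n^2)$ such queries (Wang and Honorio, 2016). Bello and Honorio (2018) implement path queries by intervening on one variable and measuring another. Their weaker, partially correct queries correspond to $\ell=1$. Theorem 4.1 applies to exact path queries however they are implemented, and shows how much a known skeleton saves.

The closest combinatorial problem is the acyclic orientation game of Aigner et al. (1995), in which only edges may be queried. Its worst-case complexity is $(1/4+o(1))n^2$ (Pikhurko, 2009). Our lower bound for $\ell=1$ uses the standard complete bipartite example for that game. Manber and Tompa (1984) allow queries on all pairs, but their hidden order is total, so ordinary sorting suffices.

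Generalized sorting (Huang et al., 2011) allows only edge queries and promises a directed Hamiltonian path. Behnezhad and Ferrante (2026) used four-cycles to solve it with $\tilde O(n^{4/3})$ queries, and Daliri and Mackey (2026) obtained $O(n\log n)$. These results depend on the promise, which our problem lacks. For partial orders of width $w$, Daskalakis et al. (2011) use $O(nw+n\log n)$ unrestricted queries, and Jiang et al. (2023) use $\tilde O(nw+n^{3/2})$ edge queries. The width can be linear in $n$, and then both bounds are quadratic. We know of no earlier subquadratic worst-case bound for the problem in Theorem 4.1.

Our proofs adapt several familiar ideas. Separating vertices by reachability from random pivots appears in Fleischer et al. (2000). Solving a random subproblem in order to filter the remaining edges follows Karger et al. (1995). Counting three-step walks against their endpoints is the usual route to the exponent $4/3$ for graphs without short even cycles (see Bondy and Simonovits, 1974).
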